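# On maximum-likelihood estimation of sparse tensors with arbitrary amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the maximum-likelihood estimator (MLE) exactly recovers a sparse rank-one tensor in Gaussian noise. For very sparse signals with equal entries, Corinzia, Penna, Szpankowski and Buhmann proved a weak all-or-nothing (AoN) transition and conjectured a full one. We treat signals obtained by randomly permuting an *arbitrary* vector of amplitudes, with or without random signs, assuming only that the number of zero entries diverges. We give an explicit threshold and a necessary and sufficient condition for the error probability to jump there from 1 to 0. Their conjecture is a special case. The proof has two parts: (i) a reduction from the tensor model to a vector model, valid for every permutation-invariant uniform prior with fixed support size, and (ii) an analysis of the vector model as a sorting problem. For sublinear sparsity we also determine the minimum mean-square error (MMSE), and show that the squared error of the MLE is asymptotically twice the MMSE.

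## I. Introduction

In many sparse estimation problems the optimal error has only two possible limits. Below a critical signal strength it is the error of a blind guess, and above it the error vanishes. Niles-Weed and Zadik [2] proved this AoN behaviour for the MMSE in sparse tensor PCA of order $d$, where the signal has $k$ nonzero entries of equal magnitude among $p$.

Corinzia, Penna, Szpankowski and Buhmann [1] studied the error probability of the MLE in the same model. Their main theorem assumes equal positive entries and $k=o(\log^{1/(4d-1)}p)$. It states that the error probability tends to $0$ above the MMSE threshold and has lower limit at least $1/4$ below it. They conjectured that the latter limit is $1$.

Their proof transfers the transition from the MMSE to the MLE. For general signals a different argument is needed, because with unequal entries either transition can occur without the other (Examples 1 and 2).

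### A. Contribution

- **Theorem 3** is the main result. For every vector of amplitudes and every $k$ with $p-k\to\infty$, it gives an explicit threshold $\lambda^*$. The error probability has a full AoN transition at $\lambda^*$ if and only if $\lambda^*\Delta^2\to\infty$, where $\Delta$ is the smallest gap between distinct amplitudes. Otherwise there is not even a weak transition, at any signal strength.
- **Theorem 2** is the reduction behind this result. It also covers unknown amplitudes and transitions that are not sharp.
- **Theorems 1 and 4** give the squared errors of the posterior mean and of the MLE for arbitrary amplitudes and $k=o(p)$. They include a necessary and sufficient condition for the AoN transition of [2].

### B. Related work

The sharp results on exact recovery that we know in this model concern equal amplitudes. For $d=2$ the threshold is due to Hajek, Wu and Xu [4]; see also [5]. It is the larger of a global and a single-coordinate threshold, and our formula extends this structure. For general $d$, non-matching bounds were obtained in [3]. Hou and Liu [6] treat almost exact recovery of hidden graphs whose planted edges are identically distributed.

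For the MMSE, AoN was proved in [2], [7]. Staircase curves are known for sparse generalized linear models [8] and planted subgraphs [9]. Small-density limits of the replica formula for spiked matrices are computed in [10]. Theorem 1 is a result of the same kind. The squared error of the MLE in the sparse vector model is studied in [11].

Several of our tools are borrowed. Revealing part of the support and applying a strong converse is a standard technique in support recovery [12]. Our vector model is Slepian's permutation modulation [13]. Tillich and Zémor [14] showed that a large minimum distance makes Gaussian decoding thresholds sharp; here we also locate the threshold. The overlap of the MLE is obtained by differentiating the maximal likelihood, as in [15], [16]. We compute that maximum by the level-by-level scheme of the generalized random energy model [17].

## II. Setting

Fix $d\ge2$. We observe
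$$Y=\sqrt\lambda\,X+Z,\qquad X=x^{\otimes d},\tag{1}$$
where $Z\in(\mathbb R^p)^{\otimes d}$ has independent $\mathcal N(0,1)$ entries. All other quantities may depend on $p$, and we always assume $p-k\to\infty$.

**Definition 1.** An *exchangeable prior* draws $x$ uniformly from a finite permutation-invariant set $\mathcal V$ of unit vectors, each with exactly $k$ nonzero entries. For even $d$ we require either that $\mathcal V=-\mathcal V$ or that all vectors in $\mathcal V$ are nonnegative.

A *profile prior* is the following special case. Fix a unit vector $v$ with $v_1\ge\dots\ge v_k>0=v_{k+1}=\dots=v_p$. Then $\mathcal V$ consists of all permutations of $v$ (the unsigned case), or of all permutations with arbitrary sign changes (the signed case).

The requirement for even $d$ loses nothing, since $u$ and $-u$ give the same tensor. Equal amplitudes give the Bernoulli and Bernoulli–Rademacher priors.

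**Definition 2.** The estimator $X_{\rm MLE}$ maximizes $\langle Y,u^{\otimes d}\rangle$ over $u\in\mathcal V$. We write
$$\mathrm{MEP}(\lambda)=\mathbb P[X_{\rm MLE}\ne X],\qquad \mathrm{MMSE}(\lambda)=\mathbb E\|X-\mathbb E[X|Y]\|^2 .$$
Either quantity has the *AoN transition* at $\lambda_p$ if its value at $\beta\lambda_p$ tends to $1$ for every fixed $\beta<1$ and to $0$ for every fixed $\beta>1$. The transition is *weak* if for $\beta<1$ we ask only for a positive lower limit.

Since the prior is uniform, MEP is the smallest error probability of any estimator. The MLE takes values in the support of the prior, so MEP also equals the constrained quantity C-MEP of [1].

For $v\in\mathcal V$, let $F_j$ be the sum of the $j$ largest numbers $v_i^2$. Thus $F_0=0$, $F_k=1$ and $F_j\ge j/k$. We put
$$L=\log(p/k),\qquad S=\operatorname{supp}v,\qquad H(u)=\langle Z,u^{\otimes d}\rangle.$$
For $J\subset[p]$, the symbols $u_J$ and $V_J$ denote the restriction of a vector to $J$ and of a tensor to $J^d$, with all other entries set to zero. For a profile prior, $v^{(j)}=v_{[j]}$. The standard normal distribution function is $\Phi$. The Gaussian facts (G1)–(G3) and Lemma 8 are in Appendix C.

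## III. The all-or-nothing phenomenon with general amplitudes

In this section $k=o(p)$, so that $2kL\sim2\log\binom pk$. Define
$$\psi(\beta)=\max_{0\le j\le k}\{\beta F_j^d-j/k\}.$$
Let $j(\beta)$ be the largest maximizer, and put $q(\beta)=F_{j(\beta)}^d$. Both are nondecreasing in $\beta$, and $q$ is the right derivative of the convex function $\psi$.

**Theorem 1.** *For every profile prior with $k=o(p)$ and all fixed $0<\beta_-<\beta<\beta_+$,*
$$q(\beta_-)-o(1)\le1-\mathrm{MMSE}(2\beta kL)\le q(\beta_+)+o(1).$$
*The MMSE has the AoN transition at $2\log\binom pk$ if and only if $\max_j(F_j^d-j/k)\to0$.*

*Proof.* Let $Q_\lambda$ be the law of $Y$. We bound the Kullback–Leibler divergence $D(Q_\lambda\|Q_0)$ from both sides, using two lemmas proved in Appendix A. The first is stated in a form that we reuse for the MLE.

**Lemma 1.** *Let $0\le j_*\le k$. Let $\gamma$ be uniform among the permutations, or among the signed permutations, that fix the first $j_*$ basis vectors. Let $V=\sum_ic_i(v^{(j_i)})^{\otimes d}$ be a finite sum with $\sum_i|c_i|=O(\sqrt{kL})$. Then the law $Q_V$ of $\gamma V+Z$, with $\gamma$ acting on each tensor factor, satisfies*
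$$D(Q_V\|Q_0)\le\max_{[j_*]\subset J\subset[k]}\Big\{\tfrac12\|V_J\|^2-(|J|-j_*)L\Big\}+o(kL).$$

**Lemma 2.** *For fixed $\beta>0$ and $\lambda=2\beta kL$, we have $D(Q_\lambda\|Q_0)\ge kL(\psi(\beta)-o(1))$.*

Apply Lemma 1 with $j_*=0$ and $V=\sqrt\lambda\,v^{\otimes d}$, for which $\|V_J\|^2\le\lambda F_{|J|}^d$. Together with Lemma 2, this gives
$$\frac1{kL}D(Q_{2\beta kL}\|Q_0)=\psi(\beta)+o(1).$$
By (G3), the left side is convex in $\beta$ with derivative $1-\mathrm{MMSE}(2\beta kL)$. Comparing difference quotients proves the first claim.

The function $\psi$ is nondecreasing, $1$-Lipschitz and at least $(\beta-1)_+$. So $\psi(1)\to0$ implies $\psi(\beta)\to(\beta-1)_+$ for all $\beta$, and AoN follows. Conversely, AoN forces $q(\beta)\to0$ for $\beta<1$, and then $\psi(1)=\int_0^1q\to0$. ∎

## IV. Maximum-likelihood estimation

Let $P_d(\lambda|v)$ be the probability that the MLE is correct given $x=v$, so that $\mathrm{MEP}(\lambda)=1-\mathbb E P_d(\lambda|x)$. We compare it with the *vector model*
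$$y=\sqrt\mu\,v+z,\qquad z\sim\mathcal N(0,I_p).$$
Let $P_1(\mu|v)$ be the probability that $v$ maximizes $\langle y,u\rangle$ over $u\in\mathcal V$.

In the tensor model, $v$ beats a competitor $u$ exactly when
$$H(u)-H(v)<\sqrt\lambda\,(1-\langle u,v\rangle^d).\tag{2}$$
The same holds in the vector model with $d=1$. Hence $P_d$ and $P_1$ are nondecreasing in the signal strength.

**Definition 3.** The *support threshold* of $v$ is
$$\lambda_{\rm s}=\max_{0\le j<k}\frac{2\log\binom{p-j}{k-j}}{1-F_j^d}.$$

The $j$-th term is the cost of finding the rest of the support once the $j$ largest entries are revealed. The term $j=0$ is $2\log\binom pk$. The term $j=k-1$ is at least $\frac{2k}d\log(p-k+1)$, so
$$k=o(\lambda_{\rm s}).\tag{3}$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$. The following hold uniformly over exchangeable priors, $v\in\mathcal V$ and $\lambda$.*

*(a) If $\lambda\le(1-\epsilon)\lambda_{\rm s}$, then $P_d(\lambda|v)\to0$.*

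*(b) If $\lambda\ge(1+\epsilon)\lambda_{\rm s}$, then*
$$P_1((1-\epsilon)d\lambda\,|\,v)-o(1)\le P_d(\lambda|v)\le P_1((1+\epsilon)d\lambda\,|\,v)+o(1).$$

*Proof.* It suffices to consider an arbitrary sequence of instances. We use three lemmas, proved in Appendix B. The first gives (a).

**Lemma 3.** *If $\lambda\le(1-\epsilon)\lambda_{\rm s}$ and $M=p-k+1$, then $P_d(\lambda|v)\le 8/(\epsilon^2\log M)+M^{-\epsilon/2}$.*

For (b), fix a small $\eta>0$. Call $u\in\mathcal V$ *near* if $1-\eta<\langle u,v\rangle<1$, and *far* if $\langle u,v\rangle\le1-\eta$. For even $d$ we represent each tensor by a vector with $\langle u,v\rangle\ge0$. Every competing tensor then comes from a near or far $u$ with $\langle u,v\rangle^d\le\langle u,v\rangle_+^d$.

**Lemma 4.** *With probability $1-o(1)$, all $u\in\mathcal V$ satisfy*
$$H(u)-H(v)\le\sqrt{\lambda_{\rm s}}\,(1-\langle u,v\rangle_+^d)+o(\sqrt{\lambda_{\rm s}}),$$
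$$\langle z,u-v\rangle\le\sqrt{d\lambda_{\rm s}}\,(1-\langle u,v\rangle_+)+o(\sqrt{\lambda_{\rm s}}),$$
*where the error terms do not depend on $u$.*

By (2), with probability $1-o(1)$ the vector $v$ beats all far competitors in the tensor model at $\lambda$. The same is true in the vector model at $(1+\epsilon)d\lambda$. It remains to compare the near competitors.

**Lemma 5.** *Let $\eta$ be small enough in terms of $\epsilon$ and $d$, and let $\lambda\to\infty$. Let $P_d^{\rm near}$ and $P_1^{\rm near}$ be the probabilities that $v$ beats all near competitors in the two models. Then*
$$P_1^{\rm near}((1-\epsilon)d\lambda)-o(1)\le P_d^{\rm near}(\lambda)\le P_1^{\rm near}((1+\epsilon)d\lambda)+o(1).$$

We have shown that $P_d=P_d^{\rm near}-o(1)$ at $\lambda$ and that $P_1=P_1^{\rm near}-o(1)$ at $(1+\epsilon)d\lambda$. Also $P_1\le P_1^{\rm near}$ at every signal strength. This proves (b). ∎

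### A. Application to sparse tensor PCA with arbitrary amplitudes

Consider a profile prior. Let $a_1>\dots>a_m>a_{m+1}=0$ be the distinct entries of $v$, with multiplicities $n_1,\dots,n_m$ and $n_{m+1}=p-k$. Put
$$\Delta_\ell=a_\ell-a_{\ell+1},\qquad\Delta=\min_{\ell\le m}\Delta_\ell .$$

**Definition 4.** Let $\chi_n(y)=\min\{1,ne^{-y^2/2}\}$ and
$$\pi_\ell(\tau)=\max_{0\le y\le\tau}\chi_{n_\ell}(y)\,\chi_{n_{\ell+1}}(\tau-y).$$
The *ordering threshold* $\lambda_{\rm o}$ is the solution of
$$\sum_{\ell=1}^m\pi_\ell\big(\sqrt{d\lambda_{\rm o}}\,\Delta_\ell\big)=\tfrac12 .$$

The sum is continuous and decreases from $m$ to $0$. By (9) below it decreases strictly once it is less than $1$, so the solution is unique.

**Theorem 3.** *Consider any profile prior, signed or unsigned, with $p-k\to\infty$, and let*
$$\lambda^*=\max\{\lambda_{\rm s},\lambda_{\rm o}\}.$$
*The following are equivalent.*

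1. *$\lambda^*\Delta^2\to\infty$.*
2. *The MEP has the AoN transition at $\lambda^*$, that is,*
$$\lim_{p\to\infty}\mathrm{MEP}(\beta\lambda^*)=\begin{cases}1&\beta<1,\\0&\beta>1.\end{cases}$$
3. *The MEP has a weak AoN transition at some sequence $\lambda_p$.*

*Proof.* By symmetry, $\mathrm{MEP}(\lambda)=1-P_d(\lambda|v)$. The vector model is handled by the next lemma, proved in Appendix B.

**Lemma 6.** *Let $\mu_{\rm o}=d\lambda_{\rm o}$ and fix $\epsilon\in(0,1)$.*

*(a) If $\mu\ge(1+\epsilon)\mu_{\rm o}$ and $\mu\Delta^2\to\infty$, then $P_1(\mu|v)\to1$.*

*(b) If $\mu\le(1-\epsilon)\mu_{\rm o}$ and $\mu_{\rm o}\Delta^2\to\infty$, then $P_1(\mu|v)\to0$.*

*(c) We have*
$$0\le\sqrt{\mu_{\rm o}}-\max_{\ell\le m}\frac{\sqrt{2\log n_\ell}+\sqrt{2\log n_{\ell+1}}}{\Delta_\ell}\le\frac{2\sqrt{\log 2m}}{\Delta}.$$

*1 implies 2.* For $\beta>1$, combine Theorem 2(b) and Lemma 6(a) with a small $\epsilon$.

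For $\beta<1$, fix $\beta<\beta'<\beta''<1$. Along the indices with $\lambda_{\rm s}\ge\beta'\lambda^*$, Theorem 2(a) gives $P_d(\beta\lambda^*|v)\to0$. Along the other indices, $\lambda^*=\lambda_{\rm o}$, and Theorem 2(b) applies at $\beta''\lambda^*$ for small $\epsilon$. By monotonicity and Lemma 6(b),
$$P_d(\beta\lambda^*|v)\le P_1((1+\epsilon)\beta''\mu_{\rm o}|v)+o(1)\to0 .$$

*2 implies 3* by definition.

*3 implies 1.* Obtain $u$ from $v$ by swapping two entries that differ by $\Delta$. Lemma 8(a) gives $\|u^{\otimes d}-v^{\otimes d}\|^2\le2d\Delta^2$. This one competitor shows that
$$\mathrm{MEP}(\lambda)\ge\Phi\big(-\Delta\sqrt{d\lambda/2}\big).$$
Since $\mathrm{MEP}(2\lambda_p)\to0$, we get $\lambda_p\Delta^2\to\infty$.

Suppose that $\lambda^*\Delta^2$ is bounded along a subsequence. There $\lambda_p/\lambda^*\to\infty$, so Theorem 2(b) and Lemma 6(a) give $\mathrm{MEP}(\lambda_p/2)\to0$. This contradicts the weak transition. ∎

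For finitely many amplitudes the threshold has a closed form, derived in Appendix B.

**Corollary 1.** *In both of the following cases, the MEP has the AoN transition at $\lambda^*$.*

*(a) The nonzero amplitudes are equal. Then*
$$\lambda^*\sim\max\Big\{2\log\tbinom pk,\ \tfrac{2k}d\big(\sqrt{\log k}+\sqrt{\log(p-k)}\big)^2\Big\}.$$

*(b) The number $m$ is fixed, $n_\ell/k\to f_\ell>0$, $\sqrt k\,a_\ell\to b_\ell$ with $b_1>\dots>b_m>0$, and $\log k/\log p\to\alpha<1$. Then*
$$\frac{\lambda^*}{2k\log p}\to\max\Bigg\{\max_{0\le\ell<m}\frac{(1-\alpha)\sum_{i>\ell}f_i}{1-\big(\sum_{i\le\ell}f_ib_i^2\big)^d},\ \ \frac{(1+\sqrt\alpha)^2}{d\,b_m^2},\ \ \max_{1\le\ell<m}\frac{4\alpha}{d\,(b_\ell-b_{\ell+1})^2}\Bigg\}.$$

In (a), $\lambda^*\sim2\log\binom pk$ exactly when $\limsup\frac{\log k}{\log p}\le\big(\frac{d-1}{d+1}\big)^2$. This range contains that of [1] and proves the conjecture made there. For $d=2$, part (a) agrees with [4].

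**Example 1.** Let $d=2$ and $k=p^{o(1)}$, and let half of the nonzero entries be twice as large as the rest. Then $b_1^2=8/5$ and $b_2^2=2/5$, and the MEP has the AoN transition at $\frac{25}9k\log p$. This exceeds both the global threshold $2k\log p$ and the single-coordinate threshold $\frac52k\log p$: the bottleneck is the weaker half of the support. The MMSE has no AoN transition. By Theorem 1, it tends to $9/25$ at $2\beta kL$ for all $\frac{25}{32}<\beta<\frac{25}{18}$.

**Example 2.** Let $k=2$ and $a_1-a_2=c/\sqrt{\log p}$ with $c>0$ fixed. The MMSE has the AoN transition at $\lambda_{\rm s}\sim4\log p$. For $\beta>1$, the vector model at $(1\pm\epsilon)\,4d\beta\log p$ finds the support with probability $1-o(1)$, but it may swap the two entries. Theorem 2 therefore gives
$$\mathrm{MEP}(4\beta\log p)\to\begin{cases}1&\beta<1,\\ \Phi(-c\sqrt{2d\beta})&\beta>1.\end{cases}$$

### B. Squared error of the maximum-likelihood estimator

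**Theorem 4.** *For every profile prior with $k=o(p)$, all fixed $0<\beta_-<\beta<\beta_+$, and $\lambda=2\beta kL$,*
$$q(\beta_-)-o_{\mathbb P}(1)\le\langle X_{\rm MLE},X\rangle\le q(\beta_+)+o_{\mathbb P}(1).$$
*In particular, suppose that $q$ converges pointwise near $\beta$ to a function $q_\infty$ that is continuous at $\beta$. Then*
$$\lim\mathbb E\|X_{\rm MLE}-X\|^2=2\lim\mathrm{MMSE}(\lambda)=2(1-q_\infty(\beta)).$$

For equal amplitudes, this gives the AoN transition of the MLE in squared error for every $k=o(p)$, as conjectured in [2].

*Proof.* Condition on $x=v$ and put $\nu=\sqrt{2kL}$. Define
$$G(s)=\max_{u\in\mathcal V}\{s\langle u,v\rangle^d+H(u)/\nu\},\qquad\Gamma(s)=s+\int_s^\infty(1-q(\sigma^2))\,d\sigma .$$
Comparing $j(\beta)$ with $j=k$ gives $1-q(\beta)\le1/\beta$, so the integral is finite. The following lemma is proved in Appendix B.

**Lemma 7.** *For every fixed $s>0$, $G(s)=\Gamma(s)+o_{\mathbb P}(1)$.*

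The function $G$ is convex, and $\langle X_{\rm MLE},X\rangle$ is a subgradient of $G$ at $s=\sqrt\beta$. The function $\Gamma$ is convex with right derivative $q(s^2)$. Comparing difference quotients between $\sqrt\beta$ and $\sqrt{\beta_\pm}$ proves the first claim. The second follows from Theorem 1 and $\|X_{\rm MLE}-X\|^2=2-2\langle X_{\rm MLE},X\rangle$. ∎

## V. Conclusion

For any amplitudes, exact recovery in sparse tensor PCA is governed by two thresholds: one for locating the support and one for ordering the entries. The transition is all-or-nothing exactly when the two closest amplitudes are well separated at the larger threshold. In squared error, the MLE follows the same curve as the posterior mean, up to a factor of two.

Our results assume fixed order and rank one, and they do not describe the critical window. For unknown amplitudes, Theorem 2 reduces the question to a vector problem, which we have solved explicitly only for profile priors.

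## Appendix A. Postponed proofs of Section III

**Proof of Lemma 1.** By invariance under the group,
$$D(Q_V\|Q_0)=\mathbb E_Z\log\mathbb E_\gamma\exp\big(\langle V+Z,\gamma V\rangle-\tfrac12\|V\|^2\big).$$
Let $W=(\gamma V)_S$. Jensen's inequality over the entries of $Z$ outside $S^d$ gives
$$D(Q_V\|Q_0)\le\mathbb E_Z\log\mathbb E_\gamma\exp\big(\langle V,W\rangle-\tfrac12\|W\|^2+\langle Z,W\rangle\big).$$
With the norm of Lemma 8(b), $|\langle Z,W\rangle|\le\|Z\|_S\sum_i|c_i|$ for all $\gamma$. This bound has expectation $O(k\sqrt L)=o(kL)$.

The tensor $W$ is supported on $J^d$, where $J=S\cap\operatorname{supp}(\gamma v)$. Hence $\langle V,W\rangle-\frac12\|W\|^2\le\frac12\|V_J\|^2$. Each possible value of $J$ contains $[j_*]$ and has probability at most $(k/p)^{|J|-j_*}$. There are at most $2^k$ values, and $k=o(kL)$. ∎

**Proof of Lemma 2.** Write $x=\gamma v$ with $\gamma$ uniform, and put $j=j(\beta)$. Fix $\delta\in(0,1)$. In the unit ball of each $j$-dimensional coordinate subspace, choose a $\delta$-net with at most $(3/\delta)^j$ points. Let $w$ be a net point within $\delta$ of $\gamma v^{(j)}$, chosen as a function of $\gamma$.

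By Lemma 8, the entropy of $w$ is at most $jL+O_\delta(k)$, and $\|X-w^{\otimes d}\|\le\sqrt{1-F_j^d}+d\delta$. We bound the conditional information $I(\gamma;Y|w)$ by the mean divergence of $\mathcal N(\sqrt\lambda X,I)$ from $\mathcal N(\sqrt\lambda w^{\otimes d},I)$. This gives
$$I(X;Y)\le jL+O_\delta(k)+\tfrac\lambda2\Big(\sqrt{1-F_j^d}+d\delta\Big)^2 .$$
Now use $D(Q_\lambda\|Q_0)=\lambda/2-I(X;Y)$, and let first $p\to\infty$ and then $\delta\to0$. ∎

## Appendix B. Postponed proofs of Section IV

**Proof of Lemma 3.** Let $j$ attain the maximum in Definition 3, and let $J$ index $j$ entries of $v$ of largest magnitude. Put $N=\binom{p-j}{k-j}\ge M$.

Permutations that fix $J$ pointwise produce $N$ vectors $u^1,\dots,u^N\in\mathcal V$ with different supports. Their decoding regions $\mathcal D_i$ are disjoint. By symmetry, each $\mathcal D_i$ has probability $P_d(\lambda|v)$ given $x=u^i$.

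Let $Q$ be the law of $\sqrt\lambda\,(v_J)^{\otimes d}+Z$. Given $x=u^i$, the log-likelihood ratio against $Q$ has law $\mathcal N(E/2,E)$, where
$$E=\lambda(1-F_j^d)\le2(1-\epsilon)\log N.$$
Split according to whether this ratio exceeds $(1-\epsilon/2)\log N$. Chebyshev's inequality gives
$$P_d(\lambda|v)\le\frac8{\epsilon^2\log N}+N^{1-\epsilon/2}Q(\mathcal D_i).$$
Averaging over $i$ proves the lemma. ∎

**Proof of Lemma 4.** Put $\Lambda=\lambda_{\rm s}$ and $N_j=\binom{p-k}{k-j}$. We use only $k=o(\Lambda)$ and
$$2\log N_j\le\Lambda(1-F_j^d)\qquad\text{whenever }N_j\ge1.\tag{4}$$
Since $1-F_j^d\le d(1-F_j)$, these facts also hold with order $1$ in place of $d$ and $\Lambda=d\lambda_{\rm s}$. So the argument below proves both inequalities.

Let $b(u)=\|u^{\otimes d}-(u_S)^{\otimes d}\|$, $n=\lceil\Lambda\rceil$ and $h=k+2\log n$. Fix a $k$-set $S'$ with $|S\cap S'|=j$, and a number $\bar b\in\{1/n,2/n,\dots,1\}$. Consider
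$$\sup\{H(u)-H(u_S):\ \|u\|\le1,\ \operatorname{supp}u\subset S',\ b(u)\le\bar b\}.$$
This is a $\bar b$-Lipschitz function of $Z$, and its mean is at most $2d\sqrt k$ by Lemma 8(b). By (G1), it exceeds $2d\sqrt k+\bar b\sqrt{2\log N_j+2h}$ with probability at most $e^{-h}/N_j$.

There are $\binom kjN_j$ sets $S'$ for each $j$. The total probability of these events is therefore at most $n2^ke^{-h}\le1/n$. In addition, $|H(u_S)|$ and $|H(v)|$ are at most $\|Z\|_S=O_{\mathbb P}(\sqrt k)$. So with probability $1-o(1)$, every $u\in\mathcal V$ satisfies
$$H(u)-H(v)\le b(u)\sqrt{2\log N_j}+o(\sqrt\Lambda),\qquad j=|S\cap\operatorname{supp}u| .\tag{5}$$

Put $a=\sqrt{1-F_j^d}$ and $b=b(u)=\sqrt{1-\|u_S\|^{2d}}$. Cauchy–Schwarz gives $\langle u,v\rangle_+\le\sqrt{F_j}\,\|u_S\|$. Hence
$$\langle u,v\rangle_+^d\le\sqrt{(1-a^2)(1-b^2)}\le1-ab .$$
By (4), the main term of (5) is at most $ab\sqrt\Lambda\le\sqrt\Lambda(1-\langle u,v\rangle_+^d)$. ∎

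**Proof of Lemma 5.** We may assume that near competitors exist and that $\eta\le1/2$. Write each of them as $u=tv+\rho\omega$, where $\rho=\sqrt{1-t^2}$ and $\omega\perp v$ is a unit vector. Let $\Omega$ be the set of these $\omega$. Expanding the tensor power gives
$$H(u)=\sum_{i=0}^dt^{d-i}\rho^iH_i(\omega),\qquad\mathbb EH_i(\omega)H_i(\omega')=\tbinom di\langle\omega,\omega'\rangle^i .$$
The Gaussian processes $H_i$ are independent, because they use mutually orthogonal components of $Z$. Here $H_0=H(v)$, and $H_1(\omega)=\sqrt d\,\langle g,\omega\rangle$ for a standard Gaussian vector $g$ in $v^\perp$.

Couple the two models by setting $z=g+H_0v$. Define
$$\theta(u)=\frac{\rho\langle g,\omega\rangle}{1-t},\qquad\kappa(u)=\frac{d\,t^{d-1}(1-t)}{1-t^d},\qquad R(u)=\sum_{i=2}^d\frac{t^{d-i}\rho^i}{1-t^d}H_i(\omega).$$
We have $(1-\eta)^{d-1}\le\kappa\le1$. The coefficients in $R$ lie in $[0,1]$, since $\rho^i\le1-t^2\le1-t^d$ for $i\ge2$.

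Put $s=\sqrt{d\lambda}$. By (2), $v$ beats $u$ exactly when
$$\theta(u)<\sqrt\mu+H_0\qquad\text{in the vector model,}\tag{6}$$
$$\kappa(u)\theta(u)+\sqrt d\,R(u)<s+\sqrt d\,H_0\qquad\text{in the tensor model.}\tag{7}$$
Let $\Theta$ be the maximum of $\theta$ over the near competitors.

*Upper bound.* Let $u^*$ attain $\Theta$. It is a function of $g$. Given $g$, the variable $R(u^*)$ is a centered Gaussian with variance at most $2^d$. If (7) holds at $u^*$, then
$$\Theta\le(1-\eta)^{1-d}s+O_{\mathbb P}(1).$$
Choose $\eta$ so that $(1-\eta)^{1-d}<\sqrt{1+\epsilon}$. Since $s\to\infty$, condition (6) then holds for all near $u$ at $\mu=(1+\epsilon)d\lambda$, outside an event of probability $o(1)$.

*Lower bound.* Put $\mu=(1-\epsilon)d\lambda$. Passing to subsequences, we may assume $P_1^{\rm near}(\mu)\ge c$ for some $c>0$, since otherwise there is nothing to prove. Then $\mathbb P[\Theta\le s]\ge c/2$ for large $p$.

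Because $\rho/(1-t)\ge\eta^{-1/2}$, the event $\Theta\le s$ implies $\max_\Omega\langle g,\omega\rangle\le\sqrt\eta\,s$. By (G1),
$$w:=\mathbb E\max_\Omega\langle g,\omega\rangle\le\sqrt\eta\,s+\sqrt{2\log(2/c)} .$$
The inequality $1-r^i\le i(1-r)$ on $[-1,1]$ and (G2) give $\mathbb E\max_\Omega H_i\le\sqrt{i\binom di}\,w$. Using (G1) again,
$$\sqrt d\max_uR(u)\le C_d\sqrt\eta\,s+O_{\mathbb P}(1),$$
where $C_d$ depends only on $d$.

If (6) holds for all near $u$, the left side of (7) is therefore at most $(\sqrt{1-\epsilon}+C_d\sqrt\eta)s+O_{\mathbb P}(1)$, uniformly in $u$. Choose $\eta$ so that $\sqrt{1-\epsilon}+C_d\sqrt\eta<1$. Then (7) holds for all near $u$, outside an event of probability $o(1)$. ∎

**Proof of Lemma 6.** Let $I_\ell=\{i:v_i=a_\ell\}$, and put
$$U_\ell=\max_{i\in I_\ell}(-z_i),\qquad U'_\ell=\max_{i\in I_{\ell+1}}z_i .$$
In the signed case, use $|z_i|$ in the definition of $U'_m$. By the rearrangement inequality, $v$ is the unique maximizer exactly when none of the events
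$$\mathcal E_\ell=\{U_\ell+U'_\ell\ge\sqrt\mu\,\Delta_\ell\},\qquad1\le\ell\le m,$$
occurs. The variables $U_\ell$ and $U'_\ell$ are independent. Events $\mathcal E_\ell$ whose indices have the same parity are also independent. For $y\ge0$, a union bound gives
$$\mathbb P[(U_\ell)_+\ge y]\le\chi_{n_\ell}(y),\qquad\mathbb P[(U'_\ell)_+\ge y]\le\chi_{n_{\ell+1}}(y).\tag{8}$$

Put $c_\ell=\sqrt{2\log n_\ell}$. Then $\pi_\ell(\tau)=1$ exactly when $\tau\le c_\ell+c_{\ell+1}$. We claim that
$$\pi_\ell(\tau+h)\le e^{-h^2/4}\pi_\ell(\tau)\qquad\text{for }\tau\ge c_\ell+c_{\ell+1},\ h\ge0.\tag{9}$$
Indeed, let $y,y'\ge0$ have sum $\tau+h$. We can write $h=h_1+h_2$ with $0\le h_1\le(y-c_\ell)_+$ and $0\le h_2\le(y'-c_{\ell+1})_+$. Then $\chi_{n_\ell}(y)\le e^{-h_1^2/2}\chi_{n_\ell}(y-h_1)$, and likewise for $y'$. Since $h_1^2+h_2^2\ge h^2/2$, the claim follows.

*(c)* When $\sqrt\mu$ equals the maximum in (c), one of the terms $\pi_\ell(\sqrt\mu\Delta_\ell)$ equals $1$. After $\sqrt\mu$ is increased by $2\sqrt{\log2m}/\Delta$, every term is at most $1/(2m)$ by (9).

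*(a)* Fix an integer $n$ with $1-2/n\ge(1+\epsilon)^{-1/2}$, and put $\tau=\sqrt\mu\,\Delta_\ell$. On $\mathcal E_\ell$ there is an $i\in\{0,\dots,n-1\}$ such that
$$(U_\ell)_+\ge i\tau/n,\qquad(U_\ell')_+\ge(n-1-i)\tau/n .$$
We have $\sqrt{\mu_{\rm o}}\Delta_\ell\le(1-2/n)\tau$ and $\pi_\ell(\sqrt{\mu_{\rm o}}\Delta_\ell)\le1/2$. So (8) and (9) give
$$\mathbb P[\mathcal E_\ell]\le n\,\pi_\ell\big((1-1/n)\tau\big)\le n\,e^{-\mu\Delta^2/(4n^2)}\,\pi_\ell(\sqrt{\mu_{\rm o}}\Delta_\ell).$$
The sum over $\ell$ is at most $\frac n2e^{-\mu\Delta^2/(4n^2)}$, which tends to $0$.

*(b)* Put $h=\frac12(\sqrt{\mu_{\rm o}}-\sqrt\mu)\Delta$, which tends to infinity, and
$$K=\inf_{y\ge0}\big\{-e^{y^2/2}\log\Phi(y-h)\big\}.$$
We first show that $K\to\infty$. For $y\le h/2$, the expression is at least $-\log\Phi(-h/2)$. For $y>h/2\ge2$,
$$-\log\Phi(y-h)\ge\Phi(y-1)-\Phi(y-2)\ge(2\pi)^{-1/2}e^{-(y-1)^2/2},$$
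so the expression is at least $(2\pi)^{-1/2}e^{(h-1)/2}$.

Write $\pi_\ell=\pi_\ell(\sqrt{\mu_{\rm o}}\Delta_\ell)=\chi\chi'$. Here $\chi=\chi_{n_\ell}(y)$ and $\chi'=\chi_{n_{\ell+1}}(y')$ for an optimal pair with $y+y'=\sqrt{\mu_{\rm o}}\Delta_\ell$. By the definition of $K$,
$$\mathbb P[U_\ell\ge y-h]\ge1-e^{-K\chi}\ge\frac{K\chi}{1+K\chi},$$
and the same bound holds for $U'_\ell$ with $y'$ and $\chi'$. These two independent events together imply $\mathcal E_\ell$. Since $\chi,\chi'\le1$,
$$1-\mathbb P[\mathcal E_\ell]\le\frac1{1+K'\pi_\ell},\qquad K'=\frac{K^2}{1+2K}.$$
One parity class of indices has $\sum\pi_\ell\ge1/4$. Independence within that class gives $P_1(\mu|v)\le(1+K'/4)^{-1}\to0$. ∎

**Proof of Corollary 1.** In both cases $m$ is bounded and $k\Delta^2$ is bounded below. By (3), $\lambda^*\Delta^2\to\infty$, so Theorem 3 applies. Lemma 6(c) determines $\sqrt{\lambda_{\rm o}}$ up to $O(\sqrt k)=o(\sqrt{\lambda^*})$. This gives the second term in (a) and the last two terms in (b).

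For $\lambda_{\rm s}$, put $r=k-j$ and fix $\eta\in(0,1)$. If $r<\eta k$, we use
$$\tbinom{p-j}r\le(p-k+1)^r,\qquad1-F_j^d\ge d\,r\,a_m^2(1-\eta)^{d-1}.$$
By Lemma 6(c), the corresponding terms of $\lambda_{\rm s}$ are at most $(1+o(1))(1-\eta)^{1-d}\lambda_{\rm o}$.

If $r\ge\eta k$, Lemma 8(c) shows that the term equals $2rL/(1-F_j^d)+O_\eta(k)$. On each block of equal amplitudes, $r$ is affine in $j$ and $1-F_j^d$ is concave. Their ratio is therefore largest at an endpoint of the block. On the last block both vanish at $j=k$, and the ratio is nonincreasing. So only the values $j=n_1+\dots+n_\ell$ with $0\le\ell<m$ matter. They give the first terms in (a) and (b). Finally let $\eta\to0$. ∎

**Proof of Lemma 7.** Fix $\delta\in(0,1)$. Put $\sigma_i=s+(i-1)\delta$ for $1\le i\le N$, where $N$ is fixed with $\sigma_N\ge1/\delta$, and put $\sigma_{N+1}=\sigma_N$. Let $j_0=0$, $j_i=j(\sigma_i^2)$ for $1\le i\le N$, and $j_{N+1}=k$.

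For $u=\gamma v\in\mathcal V$, split $u^{\otimes d}$ into the tensors
$$T_i(\gamma)=(\gamma v^{(j_i)})^{\otimes d}-(\gamma v^{(j_{i-1})})^{\otimes d},\qquad1\le i\le N+1 .$$
They have disjoint supports and squared norms $E_i=F_{j_i}^d-F_{j_{i-1}}^d$. For $1\le i\le N$ and $0\le r\le k-j_i$, the optimality of $j_i$ gives
$$\sigma_i^2\big(F_{j_i+r}^d-F_{j_i}^d\big)\le\frac rk,\qquad\sigma_i^2E_i\ge\frac{j_i-j_{i-1}}k .\tag{10}$$
Summation by parts gives
$$\Sigma:=\sum_{i=1}^{N+1}\sigma_iE_i=s+\delta\sum_{i=1}^{N-1}(1-q(\sigma_i^2)).$$
This is a Riemann sum of a monotone function, and the omitted tail of the integral is at most $1/\sigma_N$. Hence $|\Sigma-\Gamma(s)|\le2\delta$.

By (G1), $G(s)=\mathbb EG(s)+o_{\mathbb P}(1)$. Since $\delta$ is arbitrary, it suffices to prove
$$\mathbb EG(s)\ge\Sigma-\delta-o(1)\qquad\text{and}\qquad G(s)\le\Sigma+\delta+o_{\mathbb P}(1).$$

*Lower bound.* Restrict $\gamma$ to unsigned permutations that fix the first $j_1$ coordinates. Then $\langle\gamma v,v\rangle^d\ge E_1$, and $T_1(\gamma)$ does not depend on $\gamma$. Put
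$$V=\nu\sum_{i=2}^{N+1}\sigma_{i-1}T_i(\mathrm{id}).$$
For $[j_1]\subset J\subset[k]$, let $r_i=|J\cap(j_{i-1},j_i]|$. The function $(a+b)^d-a^d$ is increasing in both $a\ge0$ and $b\ge0$. With (10), this gives for $i\ge2$
$$\|T_i(\mathrm{id})_J\|^2=\|v_{J\cap[j_i]}\|^{2d}-\|v_{J\cap[j_{i-1}]}\|^{2d}\le F_{j_{i-1}+r_i}^d-F_{j_{i-1}}^d\le\frac{r_i}{k\sigma_{i-1}^2}.$$
Thus $\frac12\|V_J\|^2\le(|J|-j_1)L$. Lemma 1 with $j_*=j_1$ yields $D(Q_V\|Q_0)=o(\nu^2)$.

The function $f(Y)=\max_\gamma\langle Y,\sum_{i\ge2}T_i(\gamma)\rangle$ is $1$-Lipschitz. Evaluating at the planted $\gamma$ shows that $\mathbb E_{Q_V}f\ge\nu\sum_{i\ge2}\sigma_{i-1}E_i$. By (G1), the same bound holds under $Q_0$, up to $o(\nu)$. Since $\langle Z,T_1\rangle$ is centered,
$$\mathbb EG(s)\ge sE_1+\sum_{i\ge2}\sigma_{i-1}E_i-o(1)\ge\Sigma-\delta-o(1).$$

*Upper bound.* For any $\gamma$, put
$$K_i=\operatorname{supp}(\gamma v^{(j_i)}),\qquad J_i=K_i\cap S,\qquad h_i=|J_i| .$$
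Write $T_i=T_i^{\rm in}+T_i^{\rm out}$ with $T_i^{\rm in}=(T_i)_S$. Let $\xi_i=\langle Z,T_i^{\rm out}\rangle/\|T_i^{\rm out}\|$, with $\xi_i=0$ if the norm vanishes. We claim that with probability $1-o(1)$, for all $\gamma$ and $i$,
$$\sum_{l\le i}\xi_l^2\le2(j_i-h_i)L+o(kL).\tag{11}$$

To prove this, fix a chain $K_1\subset\dots\subset K_i$. Split $\gamma v^{(j_l)}$ into four pieces according to membership in $K_{l-1}$ and in $S$. This writes $T_l^{\rm out}$ as a sum of at most $4^d$ product tensors with disjoint supports. Hence $|\xi_l|\le4^d\|Z\|_{K_i}$ for $l\le i$.

Take the supremum of $(\sum_{l\le i}\xi_l^2)^{1/2}$ over all $\gamma$ that induce the chain. Its mean is $O(\sqrt k)$. It is $1$-Lipschitz in $Z$, because the tensors $T_l^{\rm out}$ are orthogonal. For given $i$ and $h_i$, the number of chains is at most
$$2^k\tbinom p{j_i-h_i}(N+1)^k\le\exp\big((j_i-h_i)L+O(k)\big).$$
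Apply (G1) with deviation $\big(2(j_i-h_i)L+2k\sqrt L\big)^{1/2}$, and take a union bound. This proves (11).

Next put $B_i=\|T_i^{\rm in}\|^2$ and $C_i=\|v_{J_i}\|^{2d}-\|v_{J_{i-1}}\|^{2d}$. The tensor $T_i^{\rm in}$ is supported on $J_i^d\setminus J_{i-1}^d$, so $\langle u,v\rangle^d\le\sum_i\sqrt{B_iC_i}$. Moreover, $\sum_i\langle Z,T_i^{\rm in}\rangle=H(u_S)\le\|Z\|_S=o_{\mathbb P}(\nu)$. Up to an error $o_{\mathbb P}(1)$ that is uniform in $\gamma$, the objective defining $G(s)$ is therefore at most
$$\sum_i\Big(s\sqrt{B_iC_i}+\sqrt{E_i-B_i}\,\frac{|\xi_i|}\nu\Big)\le\sum_i\frac{\sigma_iE_i}2+\sum_i\frac{s^2C_i+\xi_i^2/\nu^2}{2\sigma_i}.\tag{12}$$

By (11) and the optimality of $j_1$,
$$\sum_{l\le i}\Big(s^2C_l+\frac{\xi_l^2}{\nu^2}\Big)\le s^2F_{h_i}^d-\frac{h_i}k+\frac{j_i}k+o(1)\le s^2E_1+\frac{j_i-j_1}k+o(1).$$
The main terms on the right are the partial sums of $e_1=s^2E_1$ and $e_l=(j_l-j_{l-1})/k$ for $l\ge2$. Since $1/\sigma_i$ is nonincreasing, summation by parts bounds the last sum in (12) by $\sum_ie_i/(2\sigma_i)+o(1)$.

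Finally, $e_i\le\sigma_i^2E_i$ for $i\le N$ by (10), and $e_{N+1}\le1$. So (12) is at most $\Sigma+1/(2\sigma_N)+o(1)\le\Sigma+\delta+o(1)$. ∎

## Appendix C. Useful lemmas

We use three standard facts.

**(G1)** Gaussian concentration [18]. Let $f$ be $b$-Lipschitz and let $Z$ be standard Gaussian, with law $Q_0$. For $y\ge0$, each of the events $\pm(f(Z)-\mathbb Ef(Z))>by$ has probability at most $e^{-y^2/2}$. Also, $\mathbb E_Qf-\mathbb E_{Q_0}f\le b\sqrt{2D(Q\|Q_0)}$ for every law $Q$.

**(G2)** The Sudakov–Fernique inequality [19]. If centered Gaussian processes satisfy $\mathbb E(A_s-A_t)^2\le\mathbb E(B_s-B_t)^2$ for all $s,t$, then $\mathbb E\sup A\le\mathbb E\sup B$.

**(G3)** The I-MMSE relation [20]. In model (1), $D(Q_\lambda\|Q_0)=\lambda/2-I(X;Y)$. Its derivative in $\lambda$ is $\frac12(1-\mathrm{MMSE}(\lambda))$, which is nondecreasing.

**Lemma 8.**

*(a) For unit vectors, $\|\bigotimes_iw_i-\bigotimes_iw_i'\|^2\le\sum_i\|w_i-w_i'\|^2$. In the unit ball, $\|w^{\otimes d}-w'^{\otimes d}\|\le d\|w-w'\|$.*

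*(b) Let $\|Z\|_K$ be the supremum of $\langle Z,w_1\otimes\dots\otimes w_d\rangle$ over unit vectors supported in $K$. Then $\mathbb E\|Z\|_K\le d\sqrt{|K|}$.*

*(c) For $0\le r\le k$, we have $rL\le\log\binom{p-k+r}r\le\log\binom pr\le rL+k$.*

*Proof.* The first part of (a) follows by induction from $1-ab\le(1-a)+(1-b)$ on $[-1,1]^2$. The second follows by telescoping. For (b), use (a) and (G2) to compare with $\sum_i\langle g_i,w_i\rangle$, where the $g_i$ are independent standard Gaussian vectors. For (c), use $(n/r)^r\le\binom nr\le(en/r)^r$, together with $(p-k+r)/r\ge p/k$ and $r\log(ek/r)\le k$. ∎
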